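# NORMAL APPROXIMATION OF STEIN CONSTRAINTS BUILT ON LIPSCHITZ MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's identity turns a nonlinear function of a noisy image into a convex constraint on the original image. Combettes and Pesquet showed that the associated studentized statistic is asymptotically normal when the function acts separately on i.i.d. wavelet coefficients. We consider an arbitrary image in Gaussian noise of known covariance, and an arbitrary Lipschitz map of the data. Normality can then fail. We show that it is restored, provided the estimated variance is not too small, when the map is replaced by its Yosida approximation of uniformly random index. For Lipschitz gradient maps, which include all proximity operators, the resulting total variation bound needs no further hypothesis and is of optimal order. Without randomization, we prove normality for uniformly Lipschitz maps whose variance is consistently estimated and at least proportional to the dimension. Under the same lower bound, this covers ReLU networks with bounded depth, bounded weight norms and width of the order of the dimension. We also obtain a rate when the Jacobian is Lipschitz, and we remove the independence of the image coefficients from the original theorem.

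*Keywords:* confidence constraint; image restoration; normal approximation; Stein's identity; Yosida approximation.

## 1. Introduction

An image $\overline x$ in a real Hilbert space $\mathcal H$ is observed through

$$y=L\overline x+u,\tag{1.1}$$

where $L\colon\mathcal H\to\mathbb R^n$ is bounded and linear and $u$ is Gaussian noise. Constrained restoration methods minimize a convex objective over an intersection of convex sets, each of which should contain $\overline x$ with a prescribed probability. Combettes and Pesquet [6] obtained such sets from Stein's identity and calibrated them by a central limit theorem [6, Theorem 3.1]. That theorem concerns a scalar function applied to each coefficient of a wavelet subband, and it models the coefficients of $L\overline x$ as i.i.d. random variables.

We dispense with the image model and allow maps that couple all the coefficients. Our main result, Theorem 3.1, is a finite-sample normal approximation for every Lipschitz map, in terms of an observable ratio. It requires the draw of one auxiliary scalar, and Example 4.2 shows that the conclusion is false in general without it. Theorems 3.2 and 3.3 give conditions under which the draw is unnecessary, and Corollary 3.3 contains the theorem of [6].

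Section 2 describes the constraint model and earlier work. Section 3 contains the limit theorems and their applications. Section 4 gives two examples showing that the bounds are sharp.

## 2. Constraint model and previous work

### 2.1. Notation

The Euclidean and operator norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. The Jacobian of a Lipschitz map $\Psi$, which exists almost everywhere, is $\Psi'$. We write $N$ for a standard normal variable and $\Phi$ for its distribution function. The total variation distance from the law of $Z$ to that of $N$ is

$$\mathrm d(Z)=\sup\big\{|\mathsf Eh(Z)-\mathsf Eh(N)|\;:\;h\colon\mathbb R\to[0,1]\text{ continuous}\big\}.$$

For Hermite expansions, Gaussian concentration and the Poincaré inequality $\operatorname{Var}g(u)\le\mathsf E\|\nabla g(u)\|^2$, see [3].

### 2.2. General constraint model

We take $u\sim\mathcal N(0,\mathrm{Id})$. A known invertible covariance reduces to this case by whitening, and the selection of a subband can be included in $L$. We put $\theta=L\overline x$, which is deterministic and arbitrary except in Corollary 3.3. For $\Psi\colon\mathbb R^n\to\mathbb R^n$, define

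$$T_\Psi(x)=\langle Lx-y\mid\Psi(y)\rangle+\operatorname{tr}\Psi'(y),\qquad w_\Psi=\|\Psi(y)\|^2+\operatorname{tr}\big(\Psi'(y)^2\big).\tag{2.1}$$

We write $T_\Psi=T_\Psi(\overline x)$, $V_\Psi=\sqrt{\max\{w_\Psi,0\}}$ and $Z_\Psi=T_\Psi/V_\Psi$, with $Z_\Psi=0$ if $V_\Psi=0$. When $\Psi$ applies a scalar function $\psi$ to each coordinate, $Z_\Psi$ is the statistic of [6, Theorem 3.1], expressed in units of the noise level.

### 2.3. Previous work

The variance identity behind (2.1) goes back to Stein [15]. Related variance calculations for deconvolution with frames appear in [13], and Bellec and Zhang [1] proved the identity for Sobolev maps. It is remarked in [6] that independence of the image coefficients can be weakened to mixing.

The closest limit theorems for nonseparable maps are those of Bellec and Zhang [2]. They approximate $T_\Psi$ in $L^2$ by a linear or quadratic function of the noise. Such an approximation already fails for $\psi=\tanh$ and $\theta=0$. The methods of Chatterjee [4], Nourdin and Peccati [12], and Nourdin and Nualart [11] differentiate $T_\Psi$, and thus involve at least two derivatives of $\Psi$. Üstünel and Zakai [16] proved exact normality when $\|\Psi\|$ is constant and $\Psi'$ is quasi-nilpotent.

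Data fission [9] gives an exactly normal statistic for any map by adding an independent noise vector $\beta\widetilde u$. The standard deviation of that statistic is $(1+\beta^{-2})^{1/2}\|\Psi(y+\beta\widetilde u)\|$, so the constraint becomes uninformative as the perturbation vanishes.

### 2.4. Remarks

We borrow three ideas. The change of variables in Proposition 3.3 is the finite-dimensional form of Ramer's formula [14]. From Le Cam's theory [8] come two principles: a nearly quadratic log-likelihood with nonrandom curvature has a nearly normal score, and averaging over the parameter can compensate for random curvature. Theorem 3.3 follows the integration by parts method of [12]. Our contribution is to realize (2.1) as the score and observed information of a family of resolvents, and to derive from this normal approximations that involve only one derivative of $\Psi$.

## 3. Constraints based on Lipschitz maps

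### 3.1. Introduction

We start with two known facts.

**Proposition 3.1.**

(i) [15], [1, Theorem 2.1] *If $\Psi$ is weakly differentiable and $\mathsf E(\|\Psi(y)\|^2+\|\Psi'(y)\|_F^2)<+\infty$, then $\mathsf ET_\Psi=0$ and $\mathsf ET_\Psi^2=\mathsf Ew_\Psi$.*

(ii) [5, Lemma 2.4] *For every continuous $h\colon\mathbb R\to[0,1]$, the equation $f'(z)-zf(z)=h(z)-\mathsf Eh(N)$ has a $C^1$ solution with $\|f\|_\infty\le\sqrt{\pi/2}$ and $\|f'\|_\infty\le2$.*

The next computation will be used twice.

**Proposition 3.2.** *Let $\partial$ denote differentiation along a vector field, let $T$ and $w$ be locally Lipschitz functions, and let $r>0$. Let $f\in C^1(\mathbb R)$ be bounded with bounded derivative. Where $w>0$, put*

$$Z=\frac T{\sqrt w},\qquad\chi=\min\Big\{1,\Big(\frac{2w}{r^2}-1\Big)_+\Big\},\qquad g=\frac{\chi f(Z)}{\sqrt w},$$

*and set these functions to zero elsewhere. Then, almost everywhere, $\partial g+Tg=\chi\,(Zf(Z)-f'(Z))+R$, where*

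$$|R|\le\frac{2\|f'\|_\infty}{r^2}|\partial T+w|+\frac{\sqrt2\,|\partial w|}{r^3}\big(3\|f\|_\infty+\chi|Zf'(Z)|\big).\tag{3.1}$$

**Proof.** Both $g$ and $\partial g$ vanish almost everywhere on $\{w\le r^2/2\}$. On the complement, the chain rule gives

$$R=\chi f'(Z)\frac{\partial T+w}{w}-\chi\big(Zf'(Z)+f(Z)\big)\frac{\partial w}{2w^{3/2}}+\frac{f(Z)\,\partial\chi}{\sqrt w}.$$

Now use $w>r^2/2$ and $|\partial\chi|\le2|\partial w|/r^2$. □

### 3.2. Constraint set construction via a random resolvent

Let $\Psi$ be $\kappa$-Lipschitz and let $|t|\le1/(2\kappa)$. By the contraction principle, $\mathrm{Id}+t\Psi$ is a bi-Lipschitz bijection of $\mathbb R^n$. The resolvent and the Yosida approximation of $\Psi$ are

$$J_t=(\mathrm{Id}+t\Psi)^{-1}\qquad\text{and}\qquad\Psi_t=\Psi\circ J_t.$$

No monotonicity is assumed, and $t$ may be negative.

**Proposition 3.3.** *The vector $J_ty$ has density*

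$$p_t(v)=(2\pi)^{-n/2}\exp\big(-\tfrac12\|v+t\Psi(v)-\theta\|^2\big)\det\big(\mathrm{Id}+t\Psi'(v)\big).$$

*Set $\ell(t,v)=\log p_t(v)$. Then, almost surely,*

$$T_{\Psi_t}=(\partial_t\ell)(t,J_ty)\qquad\text{and}\qquad w_{\Psi_t}=-(\partial_t^2\ell)(t,J_ty).\tag{3.2}$$

*Moreover, $|\partial_t^3\ell(t,v)|\le16\kappa\|\Psi'(v)\|_F^2$.*

**Proof.** Put $A=\Psi'(v)$. Since $\|tA\|\le1/2$, the determinant is positive, and the density follows from the change of variables formula for bi-Lipschitz maps. Put $B=A(\mathrm{Id}+tA)^{-1}$. Then $\partial_tB=-B^2$, and hence

$$\partial_t\ell=\langle\theta-v-t\Psi(v)\mid\Psi(v)\rangle+\operatorname{tr}B,\qquad\partial_t^2\ell=-\|\Psi(v)\|^2-\operatorname{tr}B^2,\qquad\partial_t^3\ell=2\operatorname{tr}B^3.$$

At $v=J_ty$, the map $\Psi$ is almost surely differentiable, and we have $v+t\Psi(v)=y$, $\Psi_t(y)=\Psi(v)$ and $\Psi_t'(y)=B$. This gives (3.2). Finally, $|\operatorname{tr}B^3|\le\|B\|\,\|B\|_F^2\le8\kappa\|A\|_F^2$. □

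**Theorem 3.1.** *Let $\Psi$ be $\kappa$-Lipschitz, let $0<\tau\le1/(2\kappa)$, and let $\lambda$ be uniform on $[-\tau,\tau]$ and independent of $u$. Put $V=V_{\Psi_\lambda}$ and*

$$\rho=\max\Big\{\frac1{\tau V},\ \frac{\kappa\|\Psi'(J_\lambda y)\|_F^2}{V^3}\Big\},$$

*with $\rho=+\infty$ if $V=0$. Then, for every $n$, every $\overline x$ and every $\varepsilon>0$,*

$$\mathrm d(Z_{\Psi_\lambda})\le230\,\varepsilon+\mathsf P(\rho>\varepsilon).\tag{3.3}$$

**Proof.** We may assume that $\varepsilon\le1/230$. By Proposition 3.3, the pair $(\lambda,J_\lambda y)$ has density $p_t(v)/(2\tau)$ on $[-\tau,\tau]\times\mathbb R^n$. Furthermore, $T_{\Psi_\lambda}$ and $w_{\Psi_\lambda}$ are the values at this pair of $T=\partial_t\ell$ and $w=-\partial_t^2\ell$. For each fixed $v$, apply Proposition 3.2 with $\partial=\partial_t$ and

$$r=\max\Big\{\frac1{\tau\varepsilon},\ \Big(\frac{\kappa\|\Psi'(v)\|_F^2}{\varepsilon}\Big)^{1/3}\Big\}.$$

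Then $\chi=1$ on $\{\rho\le\varepsilon\}$, and

$$\partial T+w=0,\qquad|\partial w|\le16\varepsilon r^3,\qquad|g|\le\sqrt2\,\tau\varepsilon\|f\|_\infty.$$

All the terms below are integrable, because $\chi|Z|\le\sqrt2\,\tau\varepsilon|T|$ and $T_{\Psi_t}$ grows at most quadratically in $u$, uniformly in $t$.

We have $(\partial g+Tg)p_t=\partial_t(gp_t)$, and $p_\tau$ and $p_{-\tau}$ are probability densities. Therefore

$$|\mathsf E(\partial g+Tg)|=\frac1{2\tau}\Big|\int_{\mathbb R^n}\big(g(\tau,v)p_\tau(v)-g(-\tau,v)p_{-\tau}(v)\big)dv\Big|\le\sqrt2\,\varepsilon\|f\|_\infty.$$

Combining this with (3.1) yields

$$\big|\mathsf E\chi\,(Zf(Z)-f'(Z))\big|\le\varepsilon\big(71\|f\|_\infty+23\,\mathsf E\chi|Zf'(Z)|\big).\tag{3.4}$$

First take $f=\tanh$. Since $zf(z)\ge|z|-1$, $f'\le1$ and $|zf'(z)|\le1$, we obtain $\mathsf E\chi|Z|\le2+94\varepsilon\le3$. Next take $f$ as in Proposition 3.1(ii). Then (3.4) gives

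$$\big|\mathsf E\chi\,(h(Z)-\mathsf Eh(N))\big|\le\varepsilon\big(71\sqrt{\pi/2}+138\big)\le230\,\varepsilon.$$

Removing $\chi$ changes the left-hand side by at most $\mathsf E(1-\chi)\le\mathsf P(\rho>\varepsilon)$. □

**Remark 3.1.** The theorem does not require $V$ to concentrate. Since $\|\Psi'\|_F^2\le\kappa^2n$, the choice $\tau=1/(2\kappa)$ gives asymptotic normality as soon as $V/(\kappa n^{1/3})\to+\infty$ in probability. For each fixed $c>0$, it also gives an error of $O(n^{-1/2})+\mathsf P(V<c\kappa\sqrt n)$.

For gradient maps, the probability in (3.3) can be eliminated.

**Corollary 3.1.** *In Theorem 3.1, suppose that $\Psi$ is the gradient of a real function. Then*

$$\mathrm d(Z_{\Psi_\lambda})\le\frac{780}{\tau\,\mathsf E\|\Psi(y)\|}.\tag{3.5}$$

**Proof.** Put $v=J_\lambda y$. The matrix $\Psi'(v)$ is symmetric, so $V^2\ge\|\Psi(v)\|^2+\frac49\|\Psi'(v)\|_F^2$. Hence $\rho\le9/(8\tau V)$. Since $y-v=\lambda\Psi(v)$, we also have $\|\Psi(y)\|\le\frac32\|\Psi(v)\|\le\frac32V$.

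Put $m=\mathsf E\|\Psi(y)\|$. We may assume that $\tau m\ge1$. On the event $\{\|\Psi(y)\|\ge m/2\}$, we have $\rho\le27/(8\tau m)$. By the Poincaré and Chebyshev inequalities, the complement has probability at most $4\kappa^2/m^2\le1/(\tau m)$. Now apply (3.3) with $\varepsilon=27/(8\tau m)$. □

### 3.3. Constraints without randomization

Consistency of the variance estimate can take the place of the random index. In asymptotic statements, $\theta$ and $\Psi$ may depend on $n$.

**Theorem 3.2.** *Let $\Psi$ be $\kappa_n$-Lipschitz. Suppose that there exist numbers $s_n>0$ and a constant $M$ such that*

(i) *$\kappa_n/s_n\to0$, and $\|\Psi'\|_F\le Ms_n$ almost everywhere;*

(ii) *$V_\Psi/s_n\to1$ in probability.*

*Then $Z_\Psi\xrightarrow{\rm d}\mathcal N(0,1)$. Condition* (i) *holds whenever $(\kappa_n)$ is bounded and $\inf s_n^2/n>0$.*

**Proof.** After dividing $\Psi$ by $s_n$, we may take $s_n=1$. Write $T=T_\Psi$ and $w=w_\Psi$. Since $|w-\|\Psi(y)\|^2|\le M^2$, condition (ii) shows that the medians of $\|\Psi(y)\|$ are bounded. As $\kappa_n\to0$, Gaussian concentration gives $\limsup\mathsf Ee^{cw}<+\infty$ for every $c>0$.

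Fix $t\in\mathbb R$. For $n$ large, $p_t$ is defined and $\mathsf E\big(p_t(y)/p_0(y)\big)=1$. By Proposition 3.3 and Taylor's formula,

$$\Big|\log\frac{p_t(y)}{p_0(y)}-tT+\frac{t^2w}2\Big|\le3\kappa_nM^2|t|^3.$$

Consequently,

$$(\forall t\in\mathbb R)\qquad\mathsf Ee^{tT-t^2w/2}\to1.\tag{3.6}$$

By the Cauchy–Schwarz inequality,

$$(\mathsf Ee^{tT})^2\le\mathsf Ee^{2tT-2t^2w}\;\mathsf Ee^{2t^2w}.$$

Thus, for every $t$, the variables $e^{tT}$ are bounded in $L^2$ for $n$ large. On the other hand, $e^{-t^2w/2}$ is bounded by $e^{t^2M^2/2}$ and tends to $e^{-t^2/2}$ in probability, hence in $L^2$. It follows from (3.6) that $\mathsf Ee^{tT}\to e^{t^2/2}$ for every $t$. Convergence of moment generating functions implies convergence in law [7], and Slutsky's lemma completes the proof. □

If the Jacobian is itself Lipschitz, we obtain a rate.

**Theorem 3.3.** *Let $\Psi$ be $\kappa$-Lipschitz and differentiable, with $\|\Psi'(a)-\Psi'(b)\|_F\le\mu\|a-b\|$ for all $a$ and $b$. Put $s^2=\mathsf Ew_\Psi$ and $U^2=\mathsf E(\|\Psi(y)\|^2+\|\Psi'(y)\|_F^2)$, and suppose that $s>0$. Then*

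$$\mathrm d(Z_\Psi)\le170\,\frac{(\kappa+\mu)U^2}{s^3}\qquad\text{and}\qquad\operatorname{Var}w_\Psi\le4(\kappa+\mu)^2U^2.$$

*If $\Psi$ is a gradient, then $U=s$.*

**Proof.** Put $\nu=\kappa+\mu$ and $Q=(\|\Psi\|^2+\|\Psi'\|_F^2)^{1/2}$, and regard $T=T_\Psi$ and $w=w_\Psi$ as functions of $y$. The gradients of $w$ and of $Q^2$ have norm at most $2\nu Q$. By the Poincaré inequality, both variances are at most $4\nu^2U^2$.

Put $\varepsilon=\nu U^2/s^3$. We may assume that $\varepsilon\le1$. Since $s\le U$, we then have $\nu\le U$, $\nu U/s^2\le\varepsilon$ and $\mathsf EQ^4\le5U^4$.

Apply Proposition 3.2 with $\partial=\langle\Psi\mid\nabla\rangle$, $r^2=s^2/2$, and $f$ as in Proposition 3.1(ii). The map $g\Psi$ is locally Lipschitz and its Jacobian has polynomial growth, so $\mathsf E(\partial g+Tg)=\mathsf ET_{g\Psi}=0$. By the symmetry of second derivatives,

$$(\Psi'\Psi)'=(\Psi')^2+\partial\Psi'\qquad\text{and}\qquad\partial T+w=T_{\Psi'\Psi}.$$

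Both $\|\Psi'\Psi\|$ and $\|(\Psi'\Psi)'\|_F$ are at most $\nu Q$. Moreover, $|\partial w|\le2\nu Q^2$ and $\chi|Z|\le2|T|/s$. Proposition 3.1(i) therefore gives

$$\|\partial T+w\|_{L^2}\le\sqrt2\,\nu U,\qquad\|\partial w\|_{L^2}\le2\sqrt5\,\nu U^2,\qquad\|\chi Z\|_{L^2}\le2.$$

Inserting these bounds in (3.1), we obtain

$$\mathsf E|R|\le8\sqrt2\,\varepsilon+8\sqrt5\,\big(3\sqrt{\pi/2}+4\big)\varepsilon\le151\,\varepsilon.$$

Finally, $\mathsf E(1-\chi)\le\mathsf P(w<s^2/2)\le16\varepsilon^2$. We conclude as in Theorem 3.1. □

### 3.4. Confidence analysis

Fix $\mathsf p\in\,]0,1[$. In the setting of Theorem 3.1, define

$$S=\Big\{x\in\mathcal H\;\Big|\;|T_{\Psi_\lambda}(x)|\le\Phi^{-1}\Big(\frac{1+\mathsf p}2\Big)V\Big\}$$

if $V>0$, and $S=\mathcal H$ otherwise. This set depends only on $y$ and $\lambda$. It is a hyperslab with normal vector $L^*\Psi_\lambda(y)$, so the projection algorithm used in [6] applies to it. We have

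$$|\mathsf P(\overline x\in S)-\mathsf p|\le\mathrm d(Z_{\Psi_\lambda}),$$

where the probability includes the draw of $\lambda$. For several sets with levels $\mathsf p_i$ and error bounds $\mathrm d_i$, Bonferroni's inequality gives a joint level of at least $1-\sum_i(1-\mathsf p_i+\mathrm d_i)$.

The point $J_\lambda y$ is the limit of the iteration $v\leftarrow y-\lambda\Psi(v)$, whose contraction factor is at most $\kappa\tau$. Also, $\|\Psi_\lambda(y)-\Psi(y)\|\le\kappa\tau\|\Psi_\lambda(y)\|$. For instance, suppose that $\kappa=1$ and that $V$ is of order $\sqrt n$. If $\tau\to0$ and $\tau\sqrt n\to+\infty$, then both the coverage error and the relative change in $\Psi(y)$ tend to zero. The half-width is still the normal quantile times $V$, with no factor that grows as $\tau\to0$.

### 3.5. Choice of $\Psi$

*Proximity operators.* The proximity operator of a proper lower semicontinuous convex function is a $1$-Lipschitz gradient [10], and so is its residual. Corollary 3.1 thus applies to total variation, nuclear norm and redundant wavelet $\ell^1$ denoisers.

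*Neural networks.* Networks with the activation $t\mapsto t_+$ have discontinuous Jacobians, so Theorem 3.3 does not apply to them, but Theorem 3.2 does.

**Corollary 3.2.** *Suppose that $\Psi$ is obtained from the identity by a bounded number of the following operations:*

- *applying an affine map whose linear part has bounded norm and whose output dimension is $O(n)$;*
- *taking the positive part of each component;*
- *adding two maps already constructed.*

*If $\inf\mathsf Ew_\Psi/n>0$, then $Z_\Psi\xrightarrow{\rm d}\mathcal N(0,1)$ for every sequence of images.*

**Proof.** Regard all maps as functions of $u$, and let $\kappa$ bound their Lipschitz constants. Put $u_t=e^{-t}u+\sqrt{1-e^{-2t}}\,\widetilde u$, where $\widetilde u$ is an independent copy of $u$. Call a sequence of maps $H\colon\mathbb R^n\to\mathbb R^m$, with $m=O(n)$, *stable* if

$$\omega(t)=\sup_n n^{-1}\mathsf E\|H'(u)-H'(u_t)\|_F^2\to0\quad\text{as }t\downarrow0.$$

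The map $u\mapsto\theta+u$ is stable, and the first and third operations preserve stability.

*Step 1: if $H$ is stable, so is $H_+$.* Let $H=\sum_jH^{(j)}$ be the Hermite expansion by degree, and put $h_j=\mathsf E\|H^{(j)}\|^2$. Then $\sum_jjh_j\le\kappa^2n$ and

$$\mathsf E\|H'(u)-H'(u_t)\|_F^2=2\sum_{j\ge1}j\big(1-e^{-(j-1)t}\big)h_j.$$

Given $\eta\in\,]0,1[$, choose an integer $q\geq 1$ with $\omega(1/q)\le\eta^2$. Then $\sum_{j>q}jh_j\le\eta^2n$. Put $G=\sum_{j\le q}H^{(j)}$ and $K=\sum_{j\le q}jH^{(j)}$. We have

$$\mathsf E\|H'-G'\|_F^2\le\eta^2n,\qquad\mathsf E\|H-G\|^2\le\eta^2n/q,\qquad\mathsf E\|K\|^2\le q\kappa^2n.$$

Let $\delta=\sqrt{\eta/q}$ and let $P$ be the projection onto $[-2\delta,2\delta]$. Gaussian integration by parts in each component gives

$$\sum_k\mathsf E\|\nabla G_k\|^21_{\{|G_k|<2\delta\}}=\sum_k\mathsf E\big(P(G_k)K_k\big)\le2\kappa\sqrt{\eta mn}.$$

We also have $\sum_k\mathsf P(|H_k-G_k|\ge\delta)\le\eta n$ and $\|\nabla H_k\|\le\kappa$. Therefore

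$$\sum_k\mathsf E\|\nabla H_k\|^21_{\{|H_k|\le\delta\}}\le2\eta^2n+4\kappa\sqrt{\eta mn}+\kappa^2\eta n=O(\sqrt\eta\,n).$$

Now $\nabla(H_k)_+=1_{\{H_k>0\}}\nabla H_k$ almost everywhere. The indicator can differ at $u$ and $u_t$ only if $|H_k(u)|\le\delta$ or $|H_k(u)-H_k(u_t)|>\delta$. Since $\mathsf E\|H(u)-H(u_t)\|^2\le2\kappa^2tn$, we obtain

$$n^{-1}\mathsf E\|H_+'(u)-H_+'(u_t)\|_F^2\le2\omega(t)+O(\sqrt\eta)+4\kappa^4t/\delta^2,$$

uniformly in $n$. Let $t\downarrow0$ and then $\eta\downarrow0$.

*Step 2: consistency.* By Step 1, $\Psi$ is stable. Put $A=\Psi'$ and $\overline A(u)=\mathsf E(A(u_t)\mid u)$. Then $\|\overline A\|\le\kappa$ and

$$\mathsf E|\operatorname{tr}A^2-\operatorname{tr}\overline A^{\,2}|\le2\kappa n\sqrt{\omega(t)}.$$

By the symmetry of second derivatives, the derivative of $\overline A$ in a direction $e$ is the Jacobian of $u\mapsto\mathsf E(A(u_t)e\mid u)$, namely

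$$(e^{2t}-1)^{-1/2}\,\mathsf E\big(A(u_t)e\,\widetilde u^{\top}\mid u\big).$$

By Bessel's inequality, its Frobenius norm is at most $\kappa\|e\|/\sqrt{2t}$. The Poincaré inequality then gives $\operatorname{Var}(\operatorname{tr}\overline A^{\,2})\le2\kappa^4n/t$. With $s_n^2=\mathsf Ew_\Psi$, it also gives $\operatorname{Var}\|\Psi\|^2\le4\kappa^2(s_n^2+\kappa^2n)$. Letting $n\to+\infty$ and then $t\downarrow0$, we find that $w_\Psi/s_n^2\to1$ in $L^1$. Theorem 3.2 applies. □

*Wavelet frames.* Let $W$ be a matrix with $n$ columns, rows of unit norm, and $\|W\|\le b$. Set

$$\Psi(y)=W^\top\psi(Wy),\tag{3.7}$$

where $\psi$ acts componentwise. This map is a gradient. If $\psi'$ and $\psi''$ are bounded, as for the $\tanh$-based functions of [6], Theorem 3.3 applies to every image, with $\kappa=b^2\|\psi'\|_\infty$ and $\mu=b^3\|\psi''\|_\infty$. Rougher functions are handled by approximation.

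**Corollary 3.3.** *In (3.7), let $b$ be fixed and let $\psi$ be a fixed locally absolutely continuous function. Let $\theta$ be random and independent of $u$. Suppose that the entries of $W\theta$, whose dependence is arbitrary, have a common law that does not depend on $n$. Let $Y$ be distributed as an entry of $Wy$, and put $s_n^2=\mathsf E(w_\Psi\mid\theta)$. Suppose that*

(i) *$\mathsf E(\psi(Y)^2+\psi'(Y)^2)<+\infty$;*

(ii) *$n/s_n^2$ is bounded in probability.*

*Then $Z_\Psi\xrightarrow{\rm d}\mathcal N(0,1)$. If $W=\mathrm{Id}$, condition* (ii) *holds whenever $\psi\not\equiv0$.*

**Proof.** Fix $\delta\in\,]0,1[$, and choose $c>0$ such that $\mathsf P(s_n<4c\sqrt n)\le\delta$ for $n$ large. The density of $Y$ is positive and continuous. Hence, by cutoff and mollification, there exists $\widetilde\psi\in C_c^\infty(\mathbb R)$ such that

$$\mathsf E\big((\psi-\widetilde\psi)(Y)^2+(\psi'-\widetilde\psi')(Y)^2\big)\le\delta^3c^2/b^6.$$

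Mark with a tilde the quantities built from $\widetilde\psi$. Since $W$ has at most $b^2n$ rows, $\mathsf Ew_{\Psi-\widetilde\Psi}\le\delta^3c^2n$. The Jacobians are symmetric, so $V=V_\Psi$ is the Euclidean norm of the pair $(\Psi(y),\Psi'(y))$. By Proposition 3.1(i) and the triangle inequality, each of $T-\widetilde T$, $V-\widetilde V$ and $s_n-\widetilde s_n$ has second moment at most $\delta^3c^2n$. Each therefore exceeds $\delta c\sqrt n$ in absolute value with probability at most $\delta$.

In particular, $\mathsf P(\widetilde s_n\ge3c\sqrt n)\ge1-2\delta$. On this event, apply Theorem 3.3 conditionally on $\theta$. It shows that $\limsup\mathrm d(\widetilde Z)\le2\delta$, and that $\widetilde V\ge2c\sqrt n$ outside an event of probability $2\delta+o(1)$. Hence, outside an event of probability $4\delta+o(1)$,

$$|Z_\Psi-\widetilde Z|\le\frac{|T-\widetilde T|+|\widetilde Z|\,|V-\widetilde V|}{V}\le\delta(1+|\widetilde Z|).$$

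Let $n\to+\infty$ and then $\delta\downarrow0$.

Finally, let $W=\mathrm{Id}$ and $\psi\not\equiv0$. The variables $X_k=\mathsf E(\psi(y_k)^2\mid\theta)$ are positive and identically distributed, and $s_n^2\ge\sum_kX_k$. If $s_n^2<\beta n/2$, at least half of them are smaller than $\beta$. This has probability at most $2\mathsf P(X_1<\beta)$, which tends to zero as $\beta\downarrow0$. □

**Remark 3.2.** The case $W=\mathrm{Id}$ contains [6, Theorem 3.1]. It requires no independence, mixing or finite variance of the image coefficients, and it omits the growth condition imposed on $\psi$ in [6].

## 4. Examples

**Example 4.1.** Let $\Psi=\mathrm{Id}$ and $\theta=0$. For every $|t|\le1/2$,

$$Z_{\Psi_t}=\frac{n-\|u\|^2}{\sqrt{n+\|u\|^2}}.$$

The Edgeworth expansion of the chi-square distribution gives

$$\mathsf P(Z_{\Psi_t}>0)=\frac12+\frac1{3\sqrt{\pi n}}+o(n^{-1/2}).$$

Thus the order $n^{-1/2}$ provided by Theorem 3.3, and by (3.5) with $\tau=1/2$, cannot be improved.

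**Example 4.2.** We work in $\mathbb R^{n+1}$ with $\theta=0$. Fix a smooth nondecreasing function $a$ equal to $1$ on $]-\infty,-1]$ and to $2$ on $[1,+\infty[$. Let $\Psi$ be the gradient of

$$(y_0,\dots,y_n)\mapsto\sqrt n\,y_0-\frac{a(y_0)}n\sum_{k=1}^n\cos(\sqrt n\,y_k).$$

Component $0$ of $\Psi(y)$ is $\sqrt n+O(1)$, and component $k\ge1$ is $n^{-1/2}a(y_0)\sin(\sqrt n\,y_k)$. The Jacobian has diagonal entries $a(y_0)\cos(\sqrt n\,y_k)$ for $k\ge1$. Its other nonzero entries lie in row $0$ and column $0$, and have Frobenius norm $O(1)$. It follows that $\kappa=O(1)$ and $\mu=O(\sqrt n)$, and that $\|\Psi(y)\|$ and $V_{\Psi_t}$ are of exact order $\sqrt n$.

Fix $D\ge0$ and put $\lambda=\xi/\sqrt n$, where $\xi$ is independent of $u$ and uniform on $[-D,D]$ ($\xi=0$ if $D=0$). We claim that, for some $c>0$ independent of $D$,

$$\liminf_{n\to+\infty}\mathrm d(Z_{\Psi_\lambda})\ge\frac c{1+D}.\tag{4.1}$$

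Put $v=J_\lambda y$, $A=\Psi'(v)$, $\alpha=a(v_0)$ and $\phi_k=\sqrt n\,y_k$. The equation $v+\lambda\Psi(v)=y$ gives

$$v_0=y_0-\xi+o(1)\qquad\text{and}\qquad\sqrt n\,v_k=\phi_k-\lambda\alpha\sin\phi_k+O(\lambda^2).$$

Since $n\lambda^2\le D^2$, Taylor expansion yields

$$\operatorname{tr}\Psi_\lambda'(y)=\operatorname{tr}A-\lambda\operatorname{tr}A^2+O(1)=\alpha\sum_{k=1}^n\cos\phi_k-\lambda\alpha^2\sum_{k=1}^n\cos2\phi_k+O(1)$$

and

$$\langle y\mid\Psi(v)\rangle=\sqrt n\,y_0+\frac\alpha{\sqrt n}\sum_{k=1}^ny_k\sin\phi_k+O_{\mathsf P}(1).$$

These sums have i.i.d. terms with exponentially small means and bounded variances, so each is $O_{\mathsf P}(\sqrt n)$. By Lyapunov's theorem, $n^{-1/2}\sum_k\cos\phi_k\xrightarrow{\rm d}\mathcal N(0,1/2)$. Hence

$$T_{\Psi_\lambda}/\sqrt n\xrightarrow{\rm d}-y_0+a(y_0-\xi)N/\sqrt2,$$

with $N$ independent of $(y_0,\xi)$. By the symmetry of $y_0$,

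$$\mathsf P(Z_{\Psi_\lambda}>0)-\frac12\;\to\;\mathsf E\,1_{\{y_0>0\}}\left[\Phi\Big(\frac{\sqrt2\,y_0}{a(-y_0-\xi)}\Big)-\Phi\Big(\frac{\sqrt2\,y_0}{a(y_0-\xi)}\Big)\right].$$

The bracket is nonnegative because $a$ is nondecreasing. When $2\le y_0\le3$ and $|\xi|\le1$, it equals $\Phi(\sqrt2\,y_0)-\Phi(y_0/\sqrt2)$, which is bounded away from zero. Since $\mathsf P(|\xi|\le1)\ge1/(1+D)$, this proves (4.1).

For $D\ge1$, the bound (3.5) is $O(1/D)$, so its dependence on $\tau$ is of optimal order. For $D=0$, the unrandomized statistic is not asymptotically normal, although $\Psi$ is a uniformly Lipschitz gradient with variance of order $n$. Thus the randomization in Theorem 3.1 and condition (ii) in Theorem 3.2 cannot be omitted. Likewise, the condition $\mu=o(\sqrt n)$, which Theorem 3.3 requires for convergence in this regime, cannot be weakened to $\mu=O(\sqrt n)$.
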